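# An exact test for dictionary-based feedback linearization from noise-free data

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Persis, Gadginmath, Pasqualetti and Tesi showed that a feedback linearization spanned by known dictionaries can be found in the null space of a data matrix. Their theorem needs the controllability indices and a richness condition that involves the unknown vector fields. We replace that condition with a necessary and sufficient rank test that uses only the data and the dictionaries. The result holds for noise-free samples of the state, its derivative and the input on a compact domain. The dictionaries must span the transformation and the feedback, and the first is included in the second. The target linear system is unknown: it may have any indices, be uncontrollable, and have more states than the plant. A second exact test certifies the transformation alone, with no dictionary for the feedback, when the sampled states are distinct and the number of indices larger than one is known and nonzero. We also find the least number of samples for the first test when the dictionaries are analytic and the feedback dictionary has at least twice the dimension of the other.

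## I. INTRODUCTION

Feedback linearization makes linear design tools available for a large class of nonlinear plants [1], [2]. When the model is missing, the linearizing transformation has to be fitted to finitely many samples, and one needs to know whether it remains valid at states that were never visited. This paper determines when the samples guarantee that it does.

*Related work.* Several data-driven methods start from a known linearizing output [3], [4]. Others learn the transformation by least squares [5], or by neural networks trained on data [6] or on a known model [7].

The closest work is by De Persis, Gadginmath, Pasqualetti and Tesi [8], [9]. They expand the transformation and the feedback in dictionaries and fix the target system in Brunovský form, which makes the problem linear in the coefficients. We use this idea throughout. They give two sufficient conditions for a solution on the samples to be valid on the whole domain. The first, a null space of dimension one [8], cannot hold with more than one input. The second is the richness condition of [9, Theorem 2]. It refers to functions that depend on the unknown vector fields, and is made checkable in [9, Section IV-A] by assuming that these fields are also spanned by the dictionaries. The controllability indices are taken as known. Immersion into a linear system of higher dimension is listed in [9] as future work.

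The existence of such immersions, without feedback and for a known model, is studied in [10], [11]. For autonomous systems, invariant subspaces of a dictionary are computed from data in [12]. The notion of informative data comes from linear systems theory [13]. There, null spaces of data matrices are known to decide identifiability [14] and to reveal controllability indices and flat outputs [15]. Exact rank criteria also exist for nonlinear models that are linear in their coefficients [16]. In our problem the vector fields depend nonlinearly on the coefficients, and the indices are unknown as well.

*Contribution.* For noise-free data on a compact domain, we prove the following.

1. With complete and nested dictionaries, a rank test on known functions holds if and only if the data determine a linearization (Theorem 2). The test needs neither the indices nor a dictionary for the vector fields, and it covers immersions. When it succeeds, linear algebra returns a solution that satisfies the linearization identity on the whole domain and is nonsingular near the operating point.
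2. If only the transformation is spanned by a dictionary, a similar test decides whether the data determine linearizing coordinates (Theorem 3). It needs distinct sampled states and the nonzero number of indices larger than one. It does not use the input samples.
3. For analytic dictionaries, we bound the required number of freely chosen samples. The bound for Theorem 2 is exact when the feedback dictionary has at least twice the dimension of the other (Proposition 1).

The main step is a counting argument (Lemma 3). It shows that data which exclude all competing systems with the true indices also exclude those with any other indices. For noisy data we give only a one-sided error bound (Proposition 2).

*Notation and definitions.* The set $\mathcal D\subset\mathbb R^n$ is the closure of a bounded, connected open set containing the operating point $x^0$. A function is smooth (analytic) on $\mathcal D$ if it is so on an open neighborhood of $\mathcal D$, and functions that agree on $\mathcal D$ are identified. All functions below are smooth. We write $\partial h$ for the Jacobian of $h$ with respect to $x$, $M^\dagger$ for the pseudoinverse, and $\operatorname{col}$ for vertical stacking. The iterated Lie bracket $\operatorname{ad}_f^l g$ is taken column by column.

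## II. PROBLEM SETTING

### A. Linearization by feedback and immersion

A *system* is an equation
$$\dot x=w(x,u):=f(x)+g(x)u,\qquad x\in\mathcal D,\quad u\in\mathbb R^m. \tag{1}$$
For a function $h(x)$ we set $L_wh:=(\partial h)\,w$. A *linearization* of $w$ on $\mathcal D$ is a tuple $(\tau,\delta,\gamma,A,B)$ such that
$$L_w\tau=A\tau+B(\delta+\gamma u)\qquad\text{on }\mathcal D\times\mathbb R^m. \tag{2}$$
Here $\tau:\mathcal D\to\mathbb R^d$ is injective, $\partial\tau(x)$ has rank $n$ and $\gamma(x)\in\mathbb R^{m\times m}$ is nonsingular for all $x$, $\delta$ is a function of $x$, and $A,B$ are constant with $\operatorname{rank}B=m$. Linearizations near $x^0$ are defined in the same way.

The problem in [9] is the case where $d=n$ and $(A,B)$ is a given Brunovský pair. Note that (2) determines $w$, and that it forces $\operatorname{rank}g=m$.

**Lemma 1.** By an invertible linear change of $\tau$ and a regular linear feedback, any linearization can be put in the *normal form* $\tau=\operatorname{col}(\xi,\zeta)$, with
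$$L_w\xi^i_j=\xi^i_{j+1}\quad(1\le i\le m,\ 1\le j\le r_i),\qquad L_w\zeta=A_0\zeta. \tag{3}$$
Here $r_1\ge\dots\ge r_m\ge1$, the vector $\xi$ collects the $\xi^i_j$ with $j\le r_i$, and $\xi^i_{r_i+1}$ denotes the $i$th entry of $\delta+\gamma u$. The vector $\zeta$ may be empty.

This is classical [17], and a proof is recalled in Section VI-A. We call $r_1,\dots,r_m$ the *indices* and write $(A_c,B_c)$ for the associated Brunovský pair.

### B. Objective and assumptions

As in [9], we are given dictionaries $Z(x)$, $Y(x)$, $W(x)$. Let $\mathcal Z$ be the span of the entries of $Z(x)$, and let $\mathcal Q$ be the span of the entries of $Z(x)$, $Y(x)$ and $W(x)u$. Set $s=\dim\mathcal Z$ and $q=\dim\mathcal Q$. The inclusion $\mathcal Z\subseteq\mathcal Q$ amounts to appending $Z$ to $Y$. All the examples in [9] have $Y=Z$.

**Assumption 1.** The system has a linearization on $\mathcal D$ in which the entries of $\tau$ belong to $\mathcal Z$.

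**Assumption 2.** In that linearization, the entries of $\delta+\gamma u$ belong to $\mathcal Q$.

Both properties are preserved by Lemma 1. Neither $d$ nor $(A,B)$ is assumed known. The dataset is
$$\mathbb D=\{(x_t,u_t,\dot x_t)\}_{t=0}^{L-1},\qquad x_t\in\mathcal D,\quad \dot x_t=w(x_t,u_t).$$

Let $\Sigma_{\mathbb D}$ be the set of all systems that satisfy Assumptions 1 and 2 and reproduce $\mathbb D$. Following [13], we call $\mathbb D$ *informative* if one tuple is a linearization on $\mathcal D$ of every system in $\Sigma_{\mathbb D}$. Otherwise, no method using only the data and these assumptions can guarantee a correct answer. Our objective is to decide informativity and, when it holds, to compute a linearization.

## III. MAIN RESULTS

We treat the strings of integrators in (3) one at a time. A *chain of length $k$* of $w$ is a tuple $c=(c_1,\dots,c_{k+1})$ such that $c_1,\dots,c_k$ depend only on $x$ and
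$$L_wc_j=c_{j+1},\qquad j=1,\dots,k. \tag{4}$$
Its *gain* is the row vector $\gamma_c(x)=\partial c_k(x)g(x)$, that is, the coefficient of $u$ in $c_{k+1}$.

A normal form contains $m$ chains $\xi^1,\dots,\xi^m$ with independent gains. In addition, each entry of $\zeta$ starts a chain of any length, made of the corresponding entries of $\zeta,A_0\zeta,A_0^2\zeta,\dots$

Define $G_k=[\,g\ \ \operatorname{ad}_fg\ \cdots\ \operatorname{ad}_f^{k-1}g\,]$. The next facts are standard, cf. [2, Sections 4.1 and 5.1], and are proved in Section VI-B.

**Lemma 2.**

(a) If $c$ is a chain of length $r$ and $j\le r-k$, then $(\partial c_j)G_k=0$. In particular, $L_w\zeta=A_0\zeta$ implies $(\partial\zeta)G_k=0$ for all $k$.

(b) Let $c^1,\dots,c^m$ be chains of lengths $k_1,\dots,k_m$ with independent gains at $x$. Then the rows $\partial c^i_j(x)G_k(x)$ with $\max\{0,k_i-k\}<j\le k_i$ are linearly independent.

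Taking $k$ large in (b) gives $\sum_ir_i\le n$. The following lemma compares two systems that are only known to share their long chains.

**Lemma 3.** Let $w$ have the normal form (3), let $\hat w$ be a system defined near $x^0$, and let $k\ge1$. Suppose that, near $x^0$,
$$L_{\hat w}\zeta=A_0\zeta,\qquad L_{\hat w}\xi^i_j=\xi^i_{j+1}\quad\text{whenever } r_i\ge k\text{ and }j<r_i. \tag{5}$$
If $\hat w$ has chains of lengths $k_1,\dots,k_m$ with independent gains at $x^0$, then
$$\sum_{i=1}^m\min\{k_i,k\}\le\sum_{i=1}^m\min\{r_i,k\}. \tag{6}$$

*Proof.* Let $\hat G$ be the matrix $G_k(x^0)$ of $\hat w$. By Lemma 2(b), its rank is at least the left side of (6). Since $\partial\tau(x^0)$ has full column rank, $\partial\tau(x^0)\hat G$ has the same rank as $\hat G$. We count its nonzero rows.

The rows of $\zeta$ vanish by Lemma 2(a). If $r_i\ge k$, then $(\xi^i_1,\dots,\xi^i_{r_i},L_{\hat w}\xi^i_{r_i})$ is a chain of $\hat w$, so it contributes at most $k$ nonzero rows, again by Lemma 2(a). If $r_i<k$, the chain has only $r_i$ rows. The total is at most the right side of (6). ∎

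Applying the lemma with $\hat w=w$ to two normal forms shows that the sums $\sum_i\min\{r_i,k\}$, and hence the indices, depend only on $w$. We write $\kappa:=r_m$ for the smallest index.

### A. Model-based solution

Let $\mathcal C_k$ be the vector space of chains of $w$ that lie in $\mathcal Z^k\times\mathcal Q$. Consider the following procedure.

*Step 1.* For $k=n,n-1,\dots,1$, go through a basis of $\mathcal C_k$. Keep each chain whose gain at $x^0$ is not a linear combination of the gains kept earlier, and stop when $m$ chains have been kept. Their last entries form $\hat\delta+\hat\gamma u$, and their other entries form $\hat\xi$.

*Step 2.* If the lengths add up to less than $n$, let $\hat\zeta$ be a basis of the space of first entries of $\mathcal C_{s+1}$. Otherwise leave $\hat\zeta$ empty. Set $\hat\tau=\operatorname{col}(\hat\xi,\hat\zeta)$.

Selecting the longest chains first is the usual route to the Brunovský form [2], [17]. Step 2 is a counterpart of the invariant subspace computation in [12].

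**Theorem 1.** ***(Model-based solution with unknown indices)*** Let Assumptions 1 and 2 hold. The chains kept in Step 1 have lengths $r_1,\dots,r_m$, so the procedure uses only spaces $\mathcal C_k$ with $k\ge\kappa$. Its output satisfies equations of the form (3) on $\mathcal D\times\mathbb R^m$ and is a linearization near $x^0$.

*Proof.* The last $k+1$ entries of each $\xi^i$ with $r_i\ge k$ form an element of $\mathcal C_k$, and these elements have independent gains. Hence at least $\#\{i:r_i\ge k\}$ chains have been kept once level $k$ is completed. The lengths $k_1\ge\dots\ge k_m$ of the kept chains therefore satisfy $k_i\ge r_i$. Lemma 3 with $\hat w=w$ and $k=n$ gives $\sum k_i\le\sum r_i$, so $k_i=r_i$. By construction, $\hat\gamma(x^0)$ is nonsingular.

Let $\rho=\sum r_i$. By Lemma 2(b), $(\partial\hat\xi)G_n$ has rank $\rho$ at $x^0$. If $\rho=n$, the proof is complete.

Otherwise, set $\mathcal Z_1=\mathcal Z$ and $\mathcal Z_{k+1}=\{h\in\mathcal Z:L_wh\in\mathcal Z_k\}$. These spaces decrease, and they are constant after the first equality. Thus $\mathcal Z_{s+1}=\mathcal Z_{s+2}$ is the largest $L_w$-invariant subspace of $\mathcal Z$. It coincides with the space of first entries of $\mathcal C_{s+1}$ and contains the entries of $\zeta$. Hence $L_w\hat\zeta=\hat A_0\hat\zeta$, where $\hat A_0$ can be read from the second entries of the same chains.

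Since $(\partial\hat\zeta)G_n=0$, at $x^0$ we have
$$\operatorname{rank}\partial\hat\tau=\rho+\operatorname{rank}\partial\hat\zeta\ge\rho+\operatorname{rank}\partial\zeta\ge n.$$
So $\hat\tau$ is injective, with Jacobian of rank $n$, near $x^0$. ∎

**Example 1.** ***(An immersion)*** Consider
$$\dot x_1=-x_1,\qquad \dot x_2=-2x_2+x_1^2,\qquad \dot x_3=x_2x_3+(1+x_3^2)u,$$
with $Z=\operatorname{col}(x,x_1^2)$, $Y=x_2x_3$ and $W=\operatorname{col}(1,x_3^2)$. The input does not affect $x_1$, so the system is outside the setting of [9]. All gains in $\mathcal C_3$ and $\mathcal C_2$ vanish. With the natural bases, the procedure returns $\hat\xi=x_3$ and $\hat\zeta=\operatorname{col}(x_1,x_2,x_1^2)$, a linearization with $d=4$. ∎

### B. Data-based solution and exact conditions for generalization

Let $\mathcal K_k$ be the space of tuples $c\in\mathcal Z^k\times\mathcal Q$ that satisfy (4) on the samples:
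$$\partial c_j(x_t)\dot x_t=c_{j+1}(x_t,u_t),\qquad 1\le j\le k,\quad 0\le t<L. \tag{7}$$
It is the null space of a $kL\times(ks+q)$ data matrix, and it contains $\mathcal C_k$. The inclusion $\mathcal Z\subseteq\mathcal Q$ gives the following *window property*. If $l\ge k$, any $k+1$ consecutive entries of an element of $\mathcal K_l$ form an element of $\mathcal K_k$.

For each $c$ in a basis of $\mathcal K_k$ and each $j\le k$, write the equation $\partial c_j(x)\,y=c_{j+1}(x,u)$ in an unknown velocity $y\in\mathbb R^n$. Stacking these equations gives
$$J_k(x)\,y=a_k(x)+b_k(x)u. \tag{8}$$
The functions $J_k,a_k,b_k$ are known from the data and the dictionaries.

**Theorem 2.** ***(Exact test for data-driven linearization)*** Let Assumptions 1 and 2 hold. The following are equivalent.

(i) $\mathbb D$ is informative.

(ii) $\Sigma_{\mathbb D}=\{w\}$.

(iii) $\mathcal K_\kappa=\mathcal C_\kappa$.

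(iv) For some $k\in\{1,\dots,n\}$,
$$\begin{gathered}\operatorname{rank}J_k(x^0)=n,\qquad \operatorname{rank}b_k(x^0)=m,\\ \operatorname{rank}\,[\,J_k(x)\ \ a_k(x)\ \ b_k(x)\,]\le n\quad\text{for all }x\in\mathcal D.\end{gathered} \tag{9}$$

If these conditions hold, $\kappa$ is the largest $k$ satisfying (9), and $\mathcal K_l=\mathcal C_l$ for all $l\ge\kappa$. The conclusions of Theorem 1 then hold for Steps 1 and 2 run on the spaces $\mathcal K_l$.

If they fail, $\Sigma_{\mathbb D}$ contains a system other than $w$ that has a linearization with the same pair $(A,B)$.

*Proof.* (i)⇔(ii). This holds because $w\in\Sigma_{\mathbb D}$ and a linearization determines its system.

(ii)⇒(iii). Suppose that $c\in\mathcal K_\kappa\setminus\mathcal C_\kappa$. In a normal form of $w$, add $\epsilon c$ to the chain $\xi^m$, including its last entry. The resulting functions remain in the dictionary spaces and satisfy
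$$L_w\xi_\epsilon=A_c\xi_\epsilon+B_c(\delta_\epsilon+\gamma_\epsilon u)+\epsilon e.$$
Here $e$ has the entries $L_wc_j-c_{j+1}$ in the rows of the modified chain and zeros elsewhere. Thus $e$ is affine in $u$, vanishes at the samples, and is not identically zero.

Set $P=G_nG_n^\top(\partial\xi)^\top$. By Lemma 2, $(\partial\zeta)P=0$ and $(\partial\xi)P$ is positive definite on $\mathcal D$. By compactness, $(\partial\xi_\epsilon)P$ is nonsingular on $\mathcal D$ for small $\epsilon$. Define the system
$$w_\epsilon=w-\epsilon P\big((\partial\xi_\epsilon)P\big)^{-1}e. \tag{10}$$
Substitution gives
$$L_{w_\epsilon}\xi_\epsilon=A_c\xi_\epsilon+B_c(\delta_\epsilon+\gamma_\epsilon u),\qquad L_{w_\epsilon}\zeta=A_0\zeta.$$

For small $\epsilon$, the matrix $\gamma_\epsilon$ is nonsingular and $\tau_\epsilon=\operatorname{col}(\xi_\epsilon,\zeta)$ has a Jacobian of rank $n$ on $\mathcal D$. The map $\tau_\epsilon$ is also injective. Otherwise there would be $\epsilon_l\to0$ and points $p_l\ne p_l'$ in $\mathcal D$ with $\tau_{\epsilon_l}(p_l)=\tau_{\epsilon_l}(p_l')$. Along a subsequence both points converge, and they have the same limit $p$ because $\tau$ is injective. Any limit point of $(p_l-p_l')/|p_l-p_l'|$ would then be a unit vector in $\ker\partial\tau(p)$, which is impossible.

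Since $e$ vanishes at the samples, $w_\epsilon\in\Sigma_{\mathbb D}$. Since $P$ has full column rank, $w_\epsilon\ne w$ for $\epsilon\ne0$. This contradicts (ii). It also proves the last assertion, after undoing the linear transformations of Lemma 1.

(iii)⇒(iv). Take $k=\kappa$. By (iii), $y=w(x,u)$ solves (8), so $a_\kappa=J_\kappa f$ and $b_\kappa=J_\kappa g$. By the window property, every entry of $\tau$ in (3) is among the first $\kappa$ entries of some element of $\mathcal K_\kappa$. Hence $J_\kappa$ has rank $n$ on $\mathcal D$, and (9) follows.

(iv)⇒(ii). By (9), equation (8) has the unique solution $\hat w=J_k^\dagger(a_k+b_ku)$ near $x^0$. This is a smooth system, and every element of $\mathcal K_k$ is a chain of it. The nonzero rows of $b_k$ are gains of such chains. So $\hat w$ has $m$ chains of length $k$ with independent gains at $x^0$.

Take any $w'\in\Sigma_{\mathbb D}$, and mark the elements of its normal form by a prime. Its chains satisfy (7). By the window property, those of length $r_i'\ge k$ are chains of $\hat w$ near $x^0$, and so are those started by the entries of $\zeta'$. Thus (5) holds for $w'$, and Lemma 3 gives
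$$mk\le\sum_{i=1}^m\min\{r_i',k\}.$$
It follows that $r_i'\ge k$ for every $i$.

The window property now applies to all the chains of $w'$. Every row of
$$\partial\tau'(x)\,y=A'\tau'(x)+B'\big(\delta'(x)+\gamma'(x)u\big) \tag{11}$$
is therefore a constant linear combination of rows of (8). In particular, $J_k$ has rank $n$ on all of $\mathcal D$. By (9), equation (8) has exactly one solution for each $(x,u)$. That solution satisfies (11), so it equals $w'(x,u)$. Since (8) does not depend on $w'$, we obtain (ii).

Taking $w'=w$ above shows that (9) implies $k\le\kappa$. Finally, (iii) and the window property give $\mathcal K_l=\mathcal C_l$ for $l\ge\kappa$. By Theorem 1, the procedure uses no other spaces. ∎

Two consequences deserve mention. Knowing $(A,B)$ in advance does not make any additional dataset informative. Also, under Assumptions 1 and 2, data that certify a complete linearization necessarily identify the system.

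**Remark 1.** ***(Relation to the richness condition)*** In the setting of [9], with $Y$ containing $Z$, the null space used there is $\mathcal K_{r_1}\times\dots\times\mathcal K_{r_m}$. The conclusion of [9, Theorem 2] says that it equals $\mathcal C_{r_1}\times\dots\times\mathcal C_{r_m}$, which is equivalent to (iii). So (iv) characterizes exactly when that conclusion is true.

For any $Y$ and $n>m$, the basis in [9, Assumption 4] spans a space containing $\mathcal Q+L_w\mathcal Z$. That assumption says that no nonzero function in its span vanishes at all the samples. Applied to $L_wc_j-c_{j+1}$, it implies (iii). Example 3 shows that the converse fails. ∎

**Remark 2.** ***(Computation)*** The test and the procedure need at most $n+1$ of the null spaces $\mathcal K_k$, with no search over indices. The last condition in (9) says that certain known minors vanish identically. For analytic dictionaries and exact arithmetic, evaluating the rank at one point drawn from a density on $\mathcal D$ decides it with probability one. No experiment is needed at that point.

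The selection in Step 1 is needed even when $m=1$, contrary to [9, Proposition 4]. Take $\dot x_1=x_2$, $\dot x_2=u$, with $Z=\operatorname{col}(x,x_1^2,x_1x_2)$, $Y=\operatorname{col}(Z,x_2^2)$ and $W=\operatorname{col}(1,x_1)$. Then $(x_1^2,\ 2x_1x_2,\ 2x_2^2+2x_1u)$ is a nonzero element of $\mathcal C_2$ that is singular at $x^0=0$. ∎

### C. Data-based solution without a dictionary for the feedback

We now drop Assumption 2. Finite data can then never identify the system, because any function that vanishes at the sampled states can be added to $\delta$. They can still determine linearizing coordinates.

Let $m'$ be the number of indices larger than one. We suppose that $m'\ge1$ is known, and set $\kappa'=r_{m'}$. For a single-input system that is feedback linearizable in the classical sense, with $n\ge2$, one always has $m'=1$. Let $\Sigma^\circ_{\mathbb D}$ be the set of systems that satisfy Assumption 1, have this value of $m'$, and reproduce $\mathbb D$.

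Let $\mathcal C_k^\circ$ be the space of tuples $(c_1,\dots,c_k)\in\mathcal Z^k$ with $L_wc_j=c_{j+1}$ for $j<k$. Let $\mathcal K_k^\circ$ be the space of those satisfying $\partial c_j(x_t)\dot x_t=c_{j+1}(x_t)$ for $j<k$ and all $t$. Stacking the equations $\partial c_j(x)y=c_{j+1}(x)$, $j<k$, over a basis of $\mathcal K_k^\circ$ gives
$$J_k^\circ(x)\,y=a_k^\circ(x). \tag{12}$$
The input samples do not enter (12).

**Theorem 3.** ***(Exact test for linearizing coordinates)*** Let Assumption 1 hold, let $m'\ge1$ be known, and let the sampled states be distinct. The following are equivalent.

(i) There is one triple $(\tau,A,B)$ that, for each system in $\Sigma_{\mathbb D}^\circ$, is completed by some $\delta,\gamma$ to a linearization on $\mathcal D$.

(ii) $\mathcal K^\circ_{\kappa'}=\mathcal C^\circ_{\kappa'}$.

(iii) For some $k\in\{2,\dots,n\}$,
$$\begin{gathered}\operatorname{rank}J_k^\circ(x^0)=n-m,\qquad \operatorname{rank}\begin{bmatrix}J_k^\circ(x^0)\\ \partial a_k^\circ(x^0)\end{bmatrix}=n-m+m',\\ \operatorname{rank}\,[\,J_k^\circ(x)\ \ a_k^\circ(x)\,]\le n-m\quad\text{for all }x\in\mathcal D.\end{gathered} \tag{13}$$

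If these conditions hold, $\kappa'$ is the largest $k$ satisfying (13). Linear algebra on the spaces $\mathcal K_l^\circ$ then yields the indices and a triple $(\hat\tau,\hat A,\hat B)$. With suitable $\hat\delta,\hat\gamma$, this triple satisfies (2) and gives a linearization near $x^0$.

*Proof.* See Section VI-C. ∎

**Example 2.** ***(Arbitrary matched nonlinearities)*** Consider
$$\dot x_1=\mu x_1+v,\qquad \dot x_2=\lambda(x_2-x_1^2)+v,\qquad \mu\ne\lambda, \tag{14}$$
on a small closed ball around $x^0=0$. With $v=u$, this is the running example of [9]. Here we let $v=\alpha(x)+\beta(x)u$, where $\alpha$ and the nowhere vanishing $\beta$ are unknown smooth functions. Put
$$z=x_1-x_2,\qquad \eta=L_wz=\mu x_1-\lambda(x_2-x_1^2).$$

With $Z=\operatorname{col}(x_1,x_2,x_1^2)$, Assumption 1 holds for $\tau=\operatorname{col}(z,\eta)$. The space $\mathcal Z+L_w\mathcal Z$ is spanned by $x_1,x_2,x_1^2,\dot x_1,x_1\dot x_1$. Take five samples with distinct states at which these five quantities form a nonsingular matrix. Then $\mathcal K_2^\circ=\mathcal C_2^\circ$ is spanned by $(z,\eta)$, and (13) holds with $J_2^\circ=[\,1\ \ {-1}\,]$. Five such samples certify the coordinates, whatever $\alpha$ and $\beta$ are. ∎

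**Remark 3.** ***(The role of $m'$)*** The equivalence fails if $m'$ is allowed to vary over $\Sigma^\circ_{\mathbb D}$. Let $Z=\operatorname{col}(x_1,\dots,x_4,e^{x_3})$ and $h=e^{-x_3}x_4$, and consider
$$w=\operatorname{col}(x_2,\ x_3,\ u_1,\ u_2),\qquad w'=\operatorname{col}(x_2,\ x_3+u_1-h,\ h,\ u_2).$$
The first system has indices $(3,1)$. The second has indices $(2,2)$, with coordinates $(x_1,x_2,e^{x_3},x_4)$. They agree wherever $u_1=h(x)$.

Choose seven such samples, with distinct states, on which $x_1,\dots,x_4,e^{x_3},h,u_2$ are independent. Then $\mathcal K_3^\circ$ is spanned by $(x_1,x_2,x_3)$, so (ii) holds for $w$. Yet $w'$ reproduces the data and has different indices. ∎

## IV. DISCUSSION

### A. Number of samples

Let $\mathcal E\subseteq\mathcal Z$ be the space of last entries of $\mathcal C^\circ_\kappa$, so that $\mathcal E=\mathcal Z$ when $\kappa=1$. Define
$$\ell^\star=\dim(\mathcal Q+L_w\mathcal E),\qquad \ell^\circ=\dim(\mathcal Z+L_w\mathcal Z)\le2s.$$
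Theorems 2 and 3 apply however the samples were collected. In the next result, "almost every" refers to Lebesgue measure on freely chosen pairs $(x_t,u_t)$.

**Proposition 1.**

(i) Under Assumptions 1 and 2, every informative dataset has $L\ge\ell^\star$. If the dictionaries are analytic, almost every dataset with $L\ge\max\{\ell^\star,\ell^\circ\}$ is informative. This maximum is at most $q+s-n$. It equals $\ell^\star$ if $q\ge2s$ or $\kappa=1$.

(ii) Under Assumption 1, with $m'\ge1$ and $Z,f,g$ analytic, almost every dataset with $L\ge\ell^\circ$ satisfies the conditions of Theorem 3.

*Proof.* See Section VI-D. ∎

**Example 3.** ***(Informative data that are not rich)*** Take (14) with $v=u$ and $\lambda\ne0$. Let $\mathcal P_l$ be the span of the monomials $x_1^ax_2^b$ with $a+2b\le l$. The dictionaries of [9, Example 3] give
$$\mathcal Z=\operatorname{span}\{x_i,x_i^2,x_i^3:i=1,2\}+\{e^zp-p(0):p\in\mathcal P_4\}$$
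and $\mathcal Q=\mathcal Z+(\mathbb R+\mathcal Z)u$. Thus $s=15$ and $q=31$.

The Lie derivative $L_g$ maps $\mathcal Z$ into $\mathbb R+\mathcal Z$. Moreover, $L_f(e^zp)=e^z(\eta p+L_fp)$. Here $L_f$ preserves each $\mathcal P_l$, while multiplication by $\eta$ raises the weighted degree by two. It follows that the functions $h\in\mathcal Z$ with $L_wh\in\mathcal Q$ form the eight-dimensional space
$$\mathcal N=\operatorname{span}\{x_1,x_2,x_1^2,x_1^3\}+\{e^zp-p(0):p\in\mathcal P_2\}.$$
Hence $\dim(\mathcal Q+L_w\mathcal Z)=31+15-8=38$. By Remark 1, the richness condition needs at least 38 samples, whichever basis is used.

The first entries of $\mathcal C_2^\circ$ are the elements of $\mathcal N$ that depend only on $z$. They are spanned by $z$, $e^z-1$ and $ze^z$, so $\mathcal E=\operatorname{span}\{\eta,e^z\eta,ze^z\eta\}$. The first two generators lie in $\mathcal N$ and the third does not. Therefore $\dim\mathcal C_2=2$ and $\ell^\star=32$.

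Almost every dataset with 32 samples passes the test (9), and no dataset with 31 samples is informative. With 32 to 37 samples, neither of the sufficient conditions in [8], [9] can hold. ∎

### B. Noisy data and incomplete dictionaries

The rank tests require exact data. With noise, a standard interpolation argument still bounds the error of a given candidate $\hat w$.

Let $\Omega\subset\mathcal D\times\mathbb R^m$ be a compact set containing the pairs $(x_t,u_t)$. Suppose that a finite constant $\Lambda$ satisfies
$$\max_\Omega|\phi|\le\Lambda\max_t|\phi(x_t,u_t)|\qquad\text{for all }\phi\in\mathcal Q+L_{\hat w}\mathcal Z. \tag{15}$$
This condition concerns a known space of dimension at most $q+s$.

**Proposition 2.** Suppose that $|L_w\tau-A\tau-B\psi|\le\sigma$ on $\Omega$ for some $A,B$, some $\tau$ with entries in $\mathcal Z$ and some $\psi$ with entries in $\mathcal Q$. Suppose also that $|y|\le|\partial\tau(x)y|\le\chi|y|$ for all $x\in\mathcal D$ and $y\in\mathbb R^n$. If the measured derivatives are within $\varepsilon$ of $w(x_t,u_t)$ and within $\hat\varepsilon$ of $\hat w(x_t,u_t)$, then (15) implies
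$$\max_\Omega|\hat w-w|\le\Lambda\chi(\varepsilon+\hat\varepsilon)+(\Lambda+1)\sigma.$$

*Proof.* The entries of $e=L_{\hat w}\tau-A\tau-B\psi$ belong to $\mathcal Q+L_{\hat w}\mathcal Z$, and $|e-\partial\tau\,(\hat w-w)|\le\sigma$ on $\Omega$. At the samples, $|e|\le\chi(\varepsilon+\hat\varepsilon)+\sigma$. Apply (15) to $\theta^\top e$ for every unit vector $\theta$, and use $|\hat w-w|\le|e|+\sigma$. ∎

Any linearization of $\hat w$, with transformation $\hat\tau$, therefore satisfies (2) for the true system on $\Omega$ up to $\|\partial\hat\tau\|$ times this bound. The proposition does not construct $\hat w$, and we do not claim a converse.

## V. CONCLUDING REMARKS

For noise-free data and complete, nested dictionaries, a rank test decides exactly whether finitely many samples determine a linearization by feedback and immersion. The target linear system need not be known, and knowing it would not reduce the data required. Data that determine the full linearization also determine the system. Linearizing coordinates alone can be certified without identification and without a dictionary for the feedback, under the assumptions of Theorem 3.

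We have not obtained exact conditions for noisy data or for dynamic feedback. An exact test for the coordinates when $m'$ is unknown, and the least number of samples when $\ell^\circ>\ell^\star$, also remain to be found.

## VI. APPENDIX

### A. Proof of Lemma 1

Apply the Kalman decomposition to $(A,B)$, and put the controllable part in Brunovský form by a linear change of coordinates and a regular linear feedback [17]. This gives $\dot\zeta=A_0\zeta$ and
$$\dot\eta^i_j=\eta^i_{j+1}+(\text{a linear function of }\zeta),\qquad 1\le j\le r_i,$$
where $\eta^i_{r_i+1}$ is the $i$th new input. There are $m$ chains because $\operatorname{rank}B=m$.

Set $\xi^i_1=\eta^i_1$ and $\xi^i_{j+1}=\dot\xi^i_j$. By induction, $\xi^i_j-\eta^i_j$ is linear in $\zeta$ for $j\le r_i+1$. This is again an invertible linear change of coordinates and input, and it yields (3). ∎

### B. Proof of Lemma 2

Write $X_l=\operatorname{ad}_f^lg$. For a chain $c$ of length $r$, we claim that
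$$(\partial c_j)X_l=0\ \text{ if } j+l<r,\qquad (\partial c_j)X_l=(-1)^l\gamma_c\ \text{ if } j+l=r. \tag{16}$$
For $l=0$, compare the coefficients of $u$ in (4). If (16) holds for $l$ and $j+l+1\le r$, then $L_fc_j=c_{j+1}$ and
$$(\partial c_j)X_{l+1}=L_f\big((\partial c_j)X_l\big)-\big(\partial L_fc_j\big)X_l=-(\partial c_{j+1})X_l.$$
This proves (16) at interior points, and by continuity at boundary points. Part (a) follows, since each entry of $\zeta$ starts chains of arbitrary length.

For (b), suppose that a nontrivial combination of the listed rows vanishes. Let $l<k$ be the smallest value of $k_i-j$ among the terms with nonzero coefficient. By (16), the block of the combination corresponding to $X_l$ is a nontrivial combination of the gains at $x$. It cannot vanish, which is a contradiction. ∎

### C. Proof of Theorem 3

Let $\mathcal V_w(x)=f(x)+\operatorname{im}g(x)$, an affine space of dimension $m$. For any linearization of $w$,
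$$\mathcal V_w(x)=\{y:\ \partial\tau(x)y-A\tau(x)\in\operatorname{im}B\}, \tag{17}$$
because $\gamma$ is nonsingular and $\partial\tau$ has full column rank.

If two systems in $\Sigma^\circ_{\mathbb D}$ satisfy $\mathcal V_{w'}=\mathcal V_w$, then $w'(x,u)=w(x,\alpha+\beta u)$, where $\alpha=g^\dagger(f'-f)$ and $\beta=g^\dagger g'$ is nonsingular. They then admit the same triples $(\tau,A,B)$. Together with (17), this shows that (i) holds if and only if all systems in $\Sigma^\circ_{\mathbb D}$ have the same $\mathcal V$.

We also use that any $k$ consecutive entries of an element of $\mathcal K_l^\circ$ form an element of $\mathcal K_k^\circ$.

(i)⇒(ii). Let $c\in\mathcal K^\circ_{\kappa'}\setminus\mathcal C^\circ_{\kappa'}$. As the sampled states are distinct, there is a polynomial $c_{\kappa'+1}(x)$ taking the values $\partial c_{\kappa'}(x_t)\dot x_t$ at the $x_t$. Add $\epsilon(c_1,\dots,c_{\kappa'+1})$ to the chain $\xi^{m'}$, and define $w_\epsilon$ by (10). As in the proof of Theorem 2, for small $\epsilon\ne0$ this system satisfies Assumption 1, has the same indices as $w$, and reproduces the data.

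At some $(x,u)$, one of the residuals $L_wc_j-c_{j+1}$ with $j<\kappa'$ is nonzero. The corresponding row of $B$ in the normal form is zero. So (17), applied to $w_\epsilon$, gives $w(x,u)\notin\mathcal V_{w_\epsilon}(x)$, and (i) fails.

(ii)⇒(iii). Take $k=\kappa'$. Then $J_k^\circ f=a_k^\circ$ and $J_k^\circ g=0$. The row space of $J_k^\circ$ contains the rows of $\partial\zeta$ and all $\partial\xi^i_j$ with $j<r_i$, that is, all but $m$ rows of $\partial\tau$. Hence $J_k^\circ$ has rank $n-m$ and kernel $\operatorname{im}g$ on $\mathcal D$. This gives the first and third conditions in (13).

The second condition is now equivalent to $p=m'$, where $p$ is the rank of $(\partial a_k^\circ)g$ at $x^0$. The rows of this matrix span the gains of the chains $(c_1,\dots,c_k,L_wc_k)$ with $c\in\mathcal C_k^\circ$. The final segments of $\xi^1,\dots,\xi^{m'}$ show that $p\ge m'$.

Conversely, take $p$ of these chains with independent gains. Since $g(x^0)$ has rank $m$, their gains can be completed to a basis using $m-p$ chains $(h,L_wh)$ with $h$ linear. Lemma 3, with $\hat w=w$ and its parameter $k$ set to 2, gives $m+p\le m+m'$. So $p=m'$.

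(iii)⇒(i). Near $x^0$, the matrix $J_k^\circ$ has constant rank $n-m$ and (12) is solvable. Let $\hat f=(J_k^\circ)^\dagger a_k^\circ$, let the columns of $\hat g$ be a smooth local basis of $\ker J_k^\circ$, and set $\hat w=\hat f+\hat gu$.

Every $c\in\mathcal K_k^\circ$, followed by $L_{\hat w}c_k$, is a chain of $\hat w$. By the second condition in (13), $m'$ of these chains have independent gains at $x^0$. Complete them with $m-m'$ chains of length one, as above.

Take any $w'\in\Sigma_{\mathbb D}^\circ$. Taking windows shows that its normal form satisfies (5). Lemma 3 gives
$$m'k+(m-m')\le\sum_{i=1}^{m'}\min\{r_i',k\}+(m-m'),$$
so $r_i'\ge k$ for all $i\le m'$. Consequently, all the equations that define $\mathcal V_{w'}(x)$ in (17), namely
$$\partial\zeta'\,y=A_0'\zeta',\qquad \partial(\xi')^i_j\,y=(\xi')^i_{j+1}\quad(j<r_i'),$$
are constant linear combinations of rows of (12).

Thus $J_k^\circ$ has rank at least $n-m$ on $\mathcal D$. By (13), the solution set of (12) is an affine space of dimension $m$ for every $x\in\mathcal D$. It is contained in $\mathcal V_{w'}(x)$, so the two are equal. Hence $\mathcal V_{w'}$ does not depend on $w'$, which proves (i). Taking $w'=w$ also shows that $k\le\kappa'$.

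It remains to construct the coordinates. By (ii), $\mathcal K_l^\circ=\mathcal C_l^\circ$ for $l\ge\kappa'$, and this equality is trivial for $l=1$. Let the columns of $E$ be a basis of $\ker J^\circ_{\kappa'}(x^0)=\operatorname{im}g(x^0)$.

Run Step 1 on $\mathcal K_l^\circ$ for $l=n,\dots,\kappa'$ and then for $l=1$. Use $\partial c_l(x^0)E$ as the gain, and put all entries of the kept tuples in $\hat\xi$. Run Step 2 on $\mathcal K^\circ_{s+1}$.

The proof of Theorem 1 applies with $\mathcal Z+L_w\mathcal Z$ in place of $\mathcal Q$. For this choice, deleting the last entry identifies $\mathcal C_l$ with $\mathcal C_l^\circ$. Our gains differ from the true ones by a fixed nonsingular factor, and Theorem 1 shows that no chain would be kept at the skipped levels. The conclusion follows. ∎

### D. Proof of Proposition 1

If $L<\ell^\star$, some nonzero function in $\mathcal Q+L_w\mathcal E$ vanishes at all the samples. Write it as $L_wc_\kappa-\psi$, with $(c_1,\dots,c_\kappa)\in\mathcal C_\kappa^\circ$ and $\psi\in\mathcal Q$. Then $(c_1,\dots,c_\kappa,\psi)\in\mathcal K_\kappa\setminus\mathcal C_\kappa$, and the data are not informative by Theorem 2.

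For the upper bounds we use a standard fact about analytic functions; see [16] for related uses. Given $\ell$ linearly independent analytic functions on a connected open set, the determinant of their values at $\ell$ points is analytic and not identically zero. It is therefore nonzero for almost every choice of the points.

In (i), $w=(\partial\tau)^\dagger(A\tau+B(\delta+\gamma u))$ is analytic. Let $L\ge\max\{\ell^\star,\ell^\circ\}$. For almost every dataset, neither $\mathcal Z+L_w\mathcal Z$ nor $\mathcal Q+L_w\mathcal E$ contains a nonzero function vanishing at all the samples.

Take $c\in\mathcal K_\kappa$. For $j<\kappa$, the residual $L_wc_j-c_{j+1}$ belongs to the first space, so it is zero. Hence $c_\kappa\in\mathcal E$. The last residual then belongs to the second space and is zero too. Thus $\mathcal K_\kappa=\mathcal C_\kappa$.

Both spaces lie in $\mathcal Q+L_w\mathcal Z$. Its dimension is at most $q+s-n$, because the entries of $\tau$ span a subspace of $\mathcal Z$ of dimension at least $n$ that $L_w$ maps into $\mathcal Q$. If $q\ge2s$, then $\ell^\star\ge q\ge\ell^\circ$. If $\kappa=1$, the second space contains the first.

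For (ii), the same argument with $\mathcal Z+L_w\mathcal Z$ alone gives $\mathcal K_k^\circ=\mathcal C_k^\circ$ for all $k$. The sampled states are distinct for almost every dataset. ∎
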